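# SEQUENTIAL SPARSE MATCHING PURSUIT GIVES ℓ₂ RECOVERY FROM COUNT-SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Sparse Matching Pursuit (SSMP) is a fast greedy algorithm that gives $\ell_1$ sparse recovery from RIP-1 matrices. Price asked whether, on a Count-Sketch matrix, it also gives $\ell_2$ recovery with high probability. We show that it does. For any fixed signal with polynomially bounded integer entries, $O(\log n)$ rounds of unmodified SSMP on a fully random Count-Sketch matrix with $O(k\log n)$ rows achieve the $\ell_2/\ell_2$ guarantee with probability $1-1/\mathrm{poly}(n)$. Real signals are covered when the sketch has finite precision, with an additive rounding term. The proof shows that the columns visited by a greedy decoder satisfy the $\ell_2$ Restricted Isometry Property, which the whole matrix is in general too sparse to have.

**Index Terms:** Sparse recovery, Count-Sketch, greedy algorithms

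## 1. INTRODUCTION

Sparse recovery asks for an estimate $\widehat x$ of a vector $x\in\mathbb R^n$ from a short sketch $b=Ax$. Let $H_k(x)$ keep the $k$ largest entries of $x$ in magnitude, and let $x_{-k}=x-H_k(x)$. The two standard goals are

$$\|\widehat x-x\|_1=O(\|x_{-k}\|_1)\qquad\text{and}\qquad\|\widehat x-x\|_2=O(\|x_{-k}\|_2).$$

A short sketch can meet the first for all $x$ at once, and the second only with high probability for each fixed $x$ [5]. The second is much more informative when the tail is spread out. Its classical solution uses the following matrix [3].

**Definition 1.1.** *A Count-Sketch matrix has $d$ blocks of $B$ rows, called buckets. Each column has one nonzero entry in each block. The positions and the signs $\pm1$ of these entries are uniform and independent.*

Price [1] proved that SSMP [2] meets the first goal on every matrix with a suitable $\ell_1$ Restricted Isometry Property (RIP-1), including Count-Sketch. He asked whether it meets the second. As he observed, an early iterate is accurate in $\ell_2$, and the problem is to control the later updates. These updates fit the noise, using columns chosen for their correlation with it.

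We answer the question, with the same order of measurements as Count-Sketch itself uses.

**Theorem 1.2.** *For every integer $c\ge128$ in Algorithm 2.1 there is a constant $C$ with the following property. Fix $x\in\mathbb R^n$ with $\|x\|_\infty\le U$, where $U\ge1$, and a number of rounds $T\ge1$. Let $A$ be a Count-Sketch matrix with*

$$B\ge Ck,\qquad d\ge C\lambda\ \text{ odd},\qquad\text{where }\lambda\ge T+\ln(nBU).$$

*Let $b$ be $Ax$ with its entries truncated toward zero to integers. With probability at least $1-e^{-\lambda}$, SSMP returns $\widehat x$ with*

$$\|\widehat x-x\|_2=O\big(\|x_{-k}\|_2+2^{-T}\|x\|_2+\xi\sqrt k\big),\tag{1}$$

*where $\xi=0$ if $x\in\mathbb Z^n$ and $\xi=1$ otherwise.*

In the usual streaming model, $x$ has integer entries and $U=\mathrm{poly}(n)$. Then nothing is truncated and all iterates are integral. The tail is either zero or has norm at least $1$. Hence a suitable $T=O(\log n)$ and $O(k\log n)$ rows give

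$$\|\widehat x-x\|_2=O(\|x_{-k}\|_2)$$

with probability $1-1/\mathrm{poly}(n)$. Corollary 4.2 gives the factor $1+\epsilon$, using a larger sparsity parameter and constants depending on $\epsilon$. For real signals with $\|x\|_\infty\le1$, rescaling shows that $O(\log n)$ bits per measurement cost an additive $1/\mathrm{poly}(n)$.

### 1.1. Related work

The $\ell_2$ guarantee for real signals needs $\Omega(k\log(n/k))$ measurements [10], and specially designed schemes attain this [8, 9]. They draw separate random measurements for different stages of decoding. Iterative decoding from a single sparse sketch has been analyzed in $\ell_2$ when the support is given in advance [13]. We do not improve the measurement bounds of these works. Our subject is a decoder that searches for the support and reuses one matrix throughout.

For dense matrices, $\ell_2$ guarantees for greedy methods and L1 minimization use the $\ell_2$ RIP [11, 12]. That route is closed here, because RIP matrices with few rows cannot be very sparse [6, 7]. Sparse matrices have instead been analyzed through expansion and the RIP-1 [1, 2, 4], which control $\ell_1$ error.

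Several tools below are borrowed. Lemma 3.6 is the presampling lemma from cryptography and communication complexity [14, 15, 16]. Our random restriction is in the style of Clarkson and Shor [17], and Lemma 3.5 resembles the fingerprint counting of Kleitman and Winston [18]. Deriving a spectral bound from degree and discrepancy bounds goes back to [19]. Section 4 adapts the $\ell_1$ convergence argument of [1, 2] and uses the majorization argument for asynchronous iteration from [20].

## 2. SSMP ALGORITHM

Let $\mathcal C$ be the set of all $(2B)^d$ possible columns. For a residual $\rho$ and $a\in\mathcal C$, define

$$\mathrm{gain}(a)=\max_z\big(\|\rho\|_1-\|\rho-za\|_1\big).$$

Since $d$ is odd, the unique maximizer is $\mathrm{med}(a)$, the median of $a_\beta\rho_\beta$ over the $d$ buckets $\beta$ that $a$ touches. A *candidate* is a pair $(j,a)\in[n]\times\mathcal C$. We rank candidates by larger gain, and then by smaller index. Ties in $H_k$ also go to the smaller index.

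> **procedure** SSMP$(A,b,k,T)$
> &emsp;$\widehat x\leftarrow0$
> &emsp;**repeat** $T$ times (a *round*)
> &emsp;&emsp;**repeat** $(c-1)k+1$ times (a *step*)
> &emsp;&emsp;&emsp;pick the top-ranked $(j,A_j)$ for $\rho=b-A\widehat x$
> &emsp;&emsp;&emsp;$\widehat x_j\leftarrow\widehat x_j+\mathrm{med}(A_j)$
> &emsp;&emsp;$\widehat x\leftarrow H_k(\widehat x)$
> &emsp;**return** $\widehat x$

Algorithm 2.1: SSMP.

To see the danger, put $\sigma=\|x_{-k}\|_2/\sqrt k$. When $n\gg k^2$, every bucket of a column $i$ contains $k/d$ other columns. If the decoder picked these and gave them aligned errors of size $\sigma$, a median update at $i$ would be wrong by about $\sigma k/d$. We can afford only $O(\sigma\sqrt k)$. Such configurations exist in the matrix, so we must show that the decoder does not find them. We do this for a wider class of decoders.

**Definition 2.1.** *An $(s,T)$-greedy decoder is a deterministic procedure with $T$ rounds of at most $s$ steps. At each step it holds an estimate $\widehat x$ supported on its earlier picks, and it picks the top-ranked $(j,A_j)$ for $b-A\widehat x$. Its state is a function of $b$ and the earlier picks. Within each round, all its estimates are supported on a common set of size at most $s$.*

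The rules for fitting and discarding coefficients are arbitrary. SSMP is such a decoder with $s=(c+2)k$.

For $P\subseteq[n]$, let $N_P$ be the $P\times P$ matrix with zero diagonal whose $(i,j)$ entry counts the buckets shared by columns $i$ and $j$.

**Theorem 2.2.** *For every $\eta>0$ there is $C$ such that the following holds. Let $x,b,\lambda$ be as in Theorem 1.2, with $B\ge Cs$ and odd $d\ge C\lambda$. Fix an $(s,T)$-greedy decoder and a set $\Gamma$ of at most $s$ indices. Let $\Pi$ consist of $\Gamma$ and all indices ever picked. With probability at least $1-e^{-\lambda}/2$, every $P\subseteq\Pi$ with $|P|\le s$ satisfies*

$$\|A_P^\top A_P-dI\|\le\|N_P\|\le\eta d.$$

The first inequality follows from entrywise domination. We prove the second in Section 3, and deduce Theorem 1.2 in Section 4.

## 3. PROOF OF NEAR-ORTHOGONALITY

The idea is that a column picked for fitting the noise has no reason to prefer any particular bucket: a constant fraction of the buckets would serve equally well. The complication is that the noise is made of the same columns that compete to be picked.

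Put $\Lambda=\lambda+\ln d$. As $C$ grows, the quantities $s/B$, $1/B$ and $\Lambda/d$ tend to zero uniformly, and we take $C$ as large as needed. In this section $O(\cdot)$ hides absolute constants. "With high probability" means with failure probability at most $e^{-\lambda}/20$.

### 3.1. Strong buckets

All entries of $b$ have the same distribution. Let $q\ge0$ be the largest integer with $\Pr[|b_\beta|\ge q]\ge1/100$. Call a block *good* if at least $B/400$ of its entries have $|b_\beta|\ge q$ and at most $B/25$ have $|b_\beta|>q$. Otherwise call it *bad*.

**Lemma 3.1.** *Fix a constant $\alpha>0$. Each of the following holds with high probability.*

*(a) Every set $S$ of at most $s$ columns touches at least $(1-\alpha)d|S|$ buckets.*

*(b) At most $4000d/B$ blocks are bad.*

*(c) For every set $Q$ of at most $Bd/16$ buckets, at most $10B$ columns touch $Q$ at least $d/3$ times.*

*Proof.* (a) Expose the entries of $M\le s$ columns one at a time. Each lands in an occupied bucket with probability at most $s/B$. Thus $\alpha dM$ repeats have probability at most $(es/\alpha B)^{\alpha dM}\le e^{-\alpha dM}$. Sum over the at most $n^M$ sets and over $M$.

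(b) For an integer threshold $q'$, let $p(S)=\Pr[|\sum_{j\in S}\pm x_j|\ge q']$, with independent uniform signs. Let $f(S)=\max_{S'\subseteq S}p(S')$. Then $f$ is increasing, and $p\le f\le2p$, because $\max(|X+Y|,|X-Y|)\ge|X|$.

Given the contents $S_\beta$ of the buckets of a block, the events $|b_\beta|\ge q'$ are independent with probabilities $p(S_\beta)$. Bucket contents are negatively associated [21]: for nonnegative functions $\phi_\beta$ that are all increasing or all decreasing, $\mathbb E\prod\phi_\beta(S_\beta)\le\prod\mathbb E\phi_\beta(S_\beta)$. So for $t>0$, the number $Z$ of these events that occur satisfies

$$\mathbb Ee^{tZ}\le e^{(e^t-1)B\,\mathbb Ef},\qquad \mathbb Ee^{-tZ}\le e^{(e^{-t}-1)B\,\mathbb Ef/2}.$$

We have $\mathbb Ef\ge1/100$ for $q'=q$, and $\mathbb Ef\le1/50$ for $q'=q+1$. The Chernoff bounds now show that a block is bad with probability at most $e^{-B/1600}+e^{-B/150}\le e^{-B/2000}$. Blocks are independent, so (b) fails with probability at most $2^de^{-2d}$.

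(c) A uniform column $a$ satisfies

$$\Pr[a\text{ touches }Q\text{ at least }d/3\text{ times}]\le(3e/16)^{d/3}\le e^{-d/5}.\tag{2}$$

Hence (c) fails with probability at most $2^{Bd}n^{10B}e^{-2Bd}$. □

At a given step, call a bucket *strong* if $|\rho_\beta|\ge q$. During a round, the residual differs from $b$ in at most $s$ buckets of each block. So if $b$ satisfies (b), then whatever columns the decoder is offered:

* **(R1)** At every step, each good block has at least $B/500$ strong buckets.
* **(R2)** In each round, at most $Bd/16$ buckets ever have $|\rho_\beta|>q$.

Call a column *quiet* if $|\mathrm{med}(a)|\le q$, and *loud* otherwise. A loud column touches more than $d/2$ buckets with $|\rho_\beta|>q$. Quiet columns have an exchange property:

* **(R3)** Moving any entries of a quiet column to strong buckets in their blocks, with suitable signs, does not decrease its gain.

Indeed, keep the step size $z=\mathrm{med}(a)$. Each bucket contributes at most $|z|$ to the gain. A strong bucket with the right sign contributes exactly $|z|$.

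### 3.2. No bucket is crowded

**Lemma 3.2.** *With high probability, if Lemma 3.1(b,c) hold, then every bucket of a good block contains at most $L=O(\Lambda)$ members of $\Pi$.*

Intuitively, a decoder that favors a bucket $\beta$ over an equally good bucket $\beta'$ must know how the columns are split between them. The sketch reveals only $O(\Lambda)$ bits about this.

*Proof.* The number of members of $\Gamma$ in a bucket is binomial with mean at most $1$, so these contribute $O(\Lambda)$. It remains to count picks.

Fix a block $r$ and two buckets $\beta\ne\beta'$ in it. Condition on the set $I$ of columns that touch one of the two, and on all of $A$ outside these two rows. Each $j\in I$ has four equally likely *options*, given by a bucket and a sign, and these choices are independent. Only two entries of $b$ are undetermined. Replace them by a fixed pair of integers $v\in[-nU,nU]^2$.

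Simulate the decoder on this sketch by asking questions of the form "does $j$ have this option?" No question is repeated, and nothing is asked about $j$ after a yes. Each step has two phases.

1. Call an index a *suspect* if at least $d/3$ of its buckets outside block $r$ have $|\rho|>q$. Ask about the two $\beta'$ options of every suspect in $I$.
2. Scan the candidates that are still possible in rank order, asking when necessary, until a true one is found. Among equally ranked options, take those in $\beta'$ first.

Given the past, every question has answer yes with probability at least $1/4$. Let $X$ count the questions about $\beta'$ options, and let $Y$ count the yes answers to them. Then $(8/7)^X2^{-Y}$ is a supermartingale. There are $e^{O(\Lambda)}$ choices of $(r,\beta,\beta',v)$, so with high probability

$$X=O(Y+\Lambda)\tag{3}$$

for all of them. This includes the true value of $v$, for which the simulation is the true run.

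Consider the first time an index $j$ in bucket $\beta$ is picked, and suppose $\beta'$ is strong at that time. If $A_j$ is loud, then $j$ is a suspect. If $A_j$ is quiet, then by (R3) one of its $\beta'$ options precedes its true option in the scanning order. In both cases a $\beta'$ option of $j$ has been asked about, now or earlier, so $j$ contributes to $X$.

Now let the block be good, and sum (3) over $\beta'\ne\beta$. By (R1), each picked index in $\beta$ contributes at least $B/500-1$ to the left side. The sum of the $Y$'s is at most the number of picks and suspects. By (R2) and Lemma 3.1(c), this is at most $sT+10BT$. So $\beta$ contains $O(T+\Lambda)=O(\Lambda)$ picked indices. □

### 3.3. The explored region

A bound on loads does not yet stop the same columns from colliding in many blocks. To rule that out, we count possible runs.

The *explored region* $E$ of a run is the set of all candidates in $[n]\times\mathcal C$ that, at some step, rank at least as high as that step's pick. Its *volume* is $|E|/|\mathcal C|$. Put

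$$K_0=Bd^3,\qquad K=Bd^6.$$

**Lemma 3.3.** *With high probability, the true run has volume at most $K_0$.*

*Proof.* The region is determined by $b$ and the sequence of picked candidates. There are $e^{O(Bd\Lambda^2)}$ possibilities for these. Fix one whose region has volume above $K_0$. The number of $j$ with $(j,A_j)\in E$ is a sum of independent indicators with mean above $K_0\ge2sT$. It is at most $sT$ with probability at most $e^{-K_0/8}$. In the true run only the picked indices have $(j,A_j)\in E$, so a union bound finishes the proof. □

For a set $F$ of buckets, let $F(a)$ be the number of buckets of $F$ that $a$ touches. The next lemma says that the explored region is not concentrated on columns with large $F(a)$.

**Lemma 3.4.** *Consider a run on any collection of columns, with volume at most $K_0$ and with $b$ satisfying Lemma 3.1(b). If $F$ lies in good blocks and $\theta\ge1$, then*

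$$\frac1{|\mathcal C|}\sum_{(j,a)\in E}\theta^{F(a)}\le2K_0\,e^{1000\theta^2|F|/B}.$$

*Proof.* Let $E'$ contain the candidates that are quiet at some step where they rank at least as high as the pick. Let $F_r$ be the part of $F$ in block $r$. Fix a set $R$ of good blocks, and fix $j$ and the entries of $a$ outside $R$. If some completion lies in $E'$, then by (R1) and (R3) at least a $1000^{-|R|}$ fraction of all completions lie in $E$. Therefore the candidates of $E'$ that touch $F$ in every block of $R$ have volume at most

$$K_0\prod_{r\in R}\frac{1000|F_r|}{B}.$$

Expand $\theta^{F(a)}=\sum_R(\theta-1)^{|R|}$, where $R$ ranges over subsets of the blocks in which $a$ touches $F$. This shows that $E'$ contributes at most $K_0e^{1000\theta|F|/B}$.

Every other candidate in $E$ is loud at some step. For a fixed step, a uniform column is loud with probability at most $e^{-d/5}$, by (R2) and (2). Also $\mathbb E_a\theta^{2F(a)}\le e^{\theta^2|F|/B}$. By Cauchy–Schwarz, these candidates contribute at most

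$$nsT\,e^{-d/10}e^{\theta^2|F|/(2B)}\le e^{\theta^2|F|/B}.\qquad\square$$

Fix a sketch $b$ and a *base* collection of candidates with distinct indices. Consider sets $S$ of further candidates, whose indices are distinct and do not occur in the base. Call $S$ *consistent* if the decoder, offered only the base and $S$, picks every member of $S$. Let $E(S)$ be the explored region of this run.

**Lemma 3.5.** *For any nonnegative weights $w$ on candidates,*

$$\sum_{S\text{ consistent}}e^{-w(E(S))}\prod_{p\in S}w(p)\le1.$$

*Proof.* Form a random set $Z$ containing each candidate $p$ independently with probability $w(p)/(1+w(p))$. The term for $S$ is at most $\Pr[Z\cap E(S)=S]$. We show that these events are disjoint.

The runs for two different consistent sets $S,S'$ cannot have the same picks. At the first step where they differ, suppose without loss of generality that the pick $p'$ for $S'$ ranks at least as high as the pick for $S$. Then $p'\in E(S)$. It was not offered in the run for $S$, since it would have been picked there. So $p'\in S'\setminus S$. One event requires $p'\in Z$, and the other forbids it. □

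### 3.4. Repeated collisions are rare

To use Lemma 3.5 we must condition on $b$, which destroys the independence of the columns. Presampling restores as much as we need. We include its proof.

**Lemma 3.6** ([14, 15, 16]). *Let $X$ be uniform on a finite product $\Omega^D$, and let $\phi(X)$ take at most $e^{K_0}$ values. Apart from a set of probability at most $e^{-K_0}$, the space can be partitioned into cells as follows. On each cell, $\phi$ is constant, some set $J$ of at most $2dK_0$ coordinates is constant, and*

$$\Pr[X_I=v\mid\text{cell}]\le(e^{1/d}/|\Omega|)^{|I|}\quad\text{for all }I\subseteq D\setminus J\text{ and all }v.$$

*Proof.* Treat each fiber of $\phi$ separately. While its remaining part $Z$ has probability at least $e^{-2K_0}$, choose a maximal $J$ for which some value $v$ satisfies $\Pr[X_J=v\mid Z]\ge(e^{1/d}/|\Omega|)^{|J|}$. Split off the cell $Z\cap\{X_J=v\}$. Maximality gives the displayed inequality. Since $\Pr[X_J=v\mid Z]\le e^{2K_0}|\Omega|^{-|J|}$, we have $|J|\le2dK_0$. The leftover parts have total probability at most $e^{-K_0}$. □

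For a set $S$ of indices, let $y_\ell(S)$ count the nonzero entries of its columns that lie in buckets of good blocks containing at least $\ell$ members of $S$.

**Lemma 3.7.** *With high probability, if the conclusions of Lemmas 3.1(b) and 3.3 hold, then every nonempty $S\subseteq\Pi$ of size $M\le s$ and every integer $64\le\ell\le d$ satisfy*

$$y_\ell(S)\le\frac{Md}{\ell^3}+O\left(\frac{M\ln(K/M)+\Lambda}{\ln(B\ell/M)}\right).\tag{4}$$

A union bound over all sets of columns would give (4) with $n$ in place of $K$. Thus the decoder behaves as if it had only $K=Bd^6$ random columns to choose from.

*Proof.* Fix $M$, $\ell$, an integer $y$ with $Md/\ell^3\le y\le Md$, and a set $F$ of at most $y/\ell$ buckets. Put $\theta=\sqrt{B\ell/M}$, so that

$$\theta^2|F|/B\le y/M,\qquad\sqrt C\le\theta\le K/M.$$

Call a nonzero entry in a bucket of $F$ a *hit*. Call the run *regular* if the conclusions of Lemmas 3.1(b) and 3.3 hold and $F$ lies in good blocks. Let $\mathcal B$ be the event that the run is regular and some $M$ members of $\Pi$ have at least $y$ hits in total. We claim that

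$$\Pr[\mathcal B]\le(K/M)^{O(M)}e^{O(y)}\theta^{-y/4}+e^{-K_0/2}.\tag{5}$$

*Restricting to few picks.* Let $D$ contain each index independently with probability $\delta=M/(4sT)$. Recall that $|\Pi|\le2sT$. Given a matrix in $\mathcal B$, with probability at least $\delta^M/2$ the set $D$ contains the $M$ witnesses and at most $M$ other members of $\Pi$. Hence

$$\Pr[\mathcal B]\le2\delta^{-M}\max_D\Pr[\mathcal B_D],\tag{6}$$

where $\mathcal B_D$ says that the run is regular and that $\Pi\cap D$ has at most $2M$ members and at least $y$ hits. Fix $D$, and condition on the columns outside it.

*Presampling each block.* Block $r$ of $b$ depends only on block $r$ of $A$, and takes at most $(2nU+1)^B\le e^{K_0}$ values. Apply Lemma 3.6 to each block separately, with $\Omega=[B]\times\{\pm1\}$. Let $J_r$ be the set of constant coordinates in the cell of block $r$. On the leftover set, put $J_r=\emptyset$. The probability that some block is left over is at most $de^{-K_0}$.

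The list $J_r\cup(\Gamma\cap D)$ is a function of block $r$ alone, and the $d$ lists have total length at most $d(2dK_0+s)\le K$. Let $J$ be their union. Split $\Pi\cap D$ into its part $S_1$ in $J$ and its part $S_2$ outside $J$. On $\mathcal B_D$, one of them has at least $y/2$ hits.

*Hits of $S_1$.* Name each member of $S_1$ by a block and a position in that block's list. There are at most $(eK/2M)^{2M}$ sets of at most $2M$ names. Fix one, and expose the blocks in increasing order. Once a name has been resolved to an index, that index has fresh uniform entries in all later blocks. So the number $Z$ of hits of named indices in blocks after their names satisfies

$$\mathbb E\,\theta^Z\le e^{2M\theta|F|/B}\le e^{2y}.$$

(An index named twice is counted once.) Exposing the blocks in decreasing order gives the same bound for hits in earlier blocks. At most $2M$ hits are in the naming blocks themselves, so one of the two counts must be at least $y/4-M$. By Markov's inequality this case has probability at most

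$$2(eK/2M)^{2M}e^{2y}\theta^{M-y/4}.\tag{7}$$

*Hits of $S_2$.* Condition on a cell in every block. This fixes $b$ and $J$, and the blocks remain independent. We may assume that $b$ satisfies Lemma 3.1(b) and that $F$ lies in good blocks. Any assignment to the non-constant entries of at most $2M$ columns now has at most $e^{2M}$ times its uniform probability.

There are at most $(eK/2M)^{2M}$ choices of $S_1$. For each, we average uniformly over the non-constant entries of its columns. Fix these entries, and take as the base the columns of $S_1$ and those outside $D$.

Removing columns that are never picked does not change a run. All members of $S_2$ are picked, since $\Gamma\cap D\subseteq J$. So $S_2$, together with its columns, is a consistent set $S$ with at most $2M$ members, at least $y/2$ hits, and explored volume at most $K_0$. Use the weights

$$w(j,a)=\frac{\gamma\,\theta^{F(a)}}{|\mathcal C|},\qquad\gamma=\frac MK\,e^{-1000y/M}\le1.$$

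For every such $S$, Lemma 3.4 gives $w(E(S))\le M$. Lemma 3.5 then bounds their total uniform probability:

$$\sum_S|\mathcal C|^{-|S|}\le e^M\gamma^{-2M}\theta^{-y/2}.$$

This case therefore has probability at most

$$(eK/2M)^{2M}e^{3M}(K/M)^{2M}e^{2000y}\theta^{-y/2}.\tag{8}$$

Substitute (7), (8) and the leftover probability into (6). Using $\delta^{-M}\le(K/M)^M$ for the first two, and $\delta^{-M}\le e^{4sT}$ for the last, gives (5).

*The union bound.* Since $y\ge Md/\ell^3$ and $\ell\ge64$, the number of sets $F$ is at most

$$(eBd\ell/y)^{y/\ell}\le(e\theta^8)^{y/\ell}\le e^y\theta^{y/8}.$$

It is also at most $2^{Bd}$. As $\theta\ge\sqrt C$ is large, the sum of (5) over $F$ is at most $(K/M)^{O(M)}\theta^{-y/10}+e^{-K_0/3}$. There are $e^{O(\Lambda)}$ triples $(M,\ell,y)$. So, with a large enough constant in (4), with high probability $\mathcal B$ does not occur for any $y$ exceeding the right side of (4).

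Finally, a set $S$ violating (4) would produce such an event: take $y=y_\ell(S)$, and let $F$ consist of the buckets counted in its definition. □

### 3.5. From collisions to the spectral norm

*Proof of Theorem 2.2.* Assume the conclusions of Lemmas 3.1, 3.2, 3.3 and 3.7, and note that $L\le d$. Define the nondecreasing weights

$$\omega_\ell=\min(\ell^2,\ \ell\ln B,\ L).$$

They satisfy $\sum_{\ell=2}^{\min(L,s)}1/\omega_\ell\le3$ and $\omega_\ell-\omega_{\ell-1}\le3\min(\ell,\ln B)$.

Let $S\subseteq\Pi$ have size $M\le s$, and let $\ell_\beta$ be its number of members in bucket $\beta$. Sums over $\beta$ below run over good blocks. For any $\ell_0\ge64$,

$$\sum_{\beta:\,\ell_\beta\ge2}\ell_\beta\,\omega_{\ell_\beta}\le\ell_0^2\,y_2(S)+\sum_{\ell_0<\ell\le\min(L,M)}(\omega_\ell-\omega_{\ell-1})\,y_\ell(S).\tag{9}$$

Expansion gives $y_2(S)\le2\alpha dM$. The three terms of (4) contribute to the last sum as follows.

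* The term $Md/\ell^3$ contributes at most $3Md/\ell_0$.
* The term containing $\ln(K/M)$ is $O(M(1+\ln d/\ln\ell))$. Splitting the sum at $\ell=d^{1/4}$ and telescoping, it contributes $O(M(\sqrt d\ln d+L))$.
* Since $\ln B/\ln(B\ell/M)\le1+\ln(M/\ell)$, the term containing $\Lambda$ contributes $O(\Lambda)\sum_{\ell\le M}(1+\ln(M/\ell))=O(\Lambda M)$.

Given $\zeta>0$, choose $\ell_0$ large, then $\alpha$ small, then $C$ large. This makes (9) at most $\zeta dM$ for every $S$.

Now take a nonnegative vector $u$ on $P$. In bucket $\beta$, list its values as $v_{\beta1}\ge v_{\beta2}\ge\cdots$, and let $t_\beta=\sum_{\ell\ge2}v_{\beta\ell}$. By Cauchy–Schwarz, $t_\beta^2\le3\sum_{\ell\ge2}\omega_\ell v_{\beta\ell}^2$. Apply the bound on (9) to each level set $\{i:u_i^2>\tau\}$ and integrate over $\tau>0$. This gives

$$\sum_\beta t_\beta^2\le3\zeta d\|u\|_2^2.$$

Also $\sum_\beta v_{\beta1}^2\le d\|u\|_2^2$. A bucket contributes at most $2v_{\beta1}t_\beta+t_\beta^2$ to $u^\top N_Pu$, and a whole bad block contributes at most $s\|u\|_2^2$. Hence

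$$u^\top N_Pu\le\big(2\sqrt{3\zeta}+3\zeta+4000s/B\big)\,d\|u\|_2^2\le\eta d\|u\|_2^2$$

for small $\zeta$ and large $C$. Since $N_P$ is symmetric with nonnegative entries, this bounds its norm. □

## 4. ANALYSIS OF SSMP

Let $s=(c+2)k$, and let $\Gamma$ be the support of $H_k(x)$. Constants may now depend on $c$. Assume the conclusion of Theorem 2.2 with $\eta\le1/10$, and Lemma 3.1(a) with $\alpha\le1/20$. Write

$$h=H_k(x)-\widehat x,\qquad\mu=b-AH_k(x),\qquad\rho=Ah+\mu,$$

and let $W=\|x_{-k}\|_2+2^{-T}\|x\|_2+\xi\sqrt k$. Define

$$\nu_i=|(x_{-k})_i|+10\|x_{-k}\|_2/\sqrt B+\xi.$$

By Chebyshev's inequality, a bucket of column $i$ has $|\mu_\beta|>\nu_i$ with probability at most $1/100$, independently across blocks. So with high probability every column has at most $d/20$ such buckets. Assume this too. The total failure probability is at most $e^{-\lambda}$, and the rest of the argument is deterministic.

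Every set $P$ of size at most $s$ has $\|\nu_P\|_2=O(W)$, and hence $\|\nu_P\|_1\le V$ for some fixed $V=O(\sqrt kW)$.

Let $g$ be the best gain at the current step. For a bucket $\beta$ of column $i$, let $o_{i\beta}$ be the sum of $|h_j|$ over the other columns in $\beta$. The move that sets $h_i$ to zero gains at most $g$. Using $|h_i+p|-|p|\ge|h_i|-2\min(|p|,|h_i|)$ in each of its buckets, we get

$$g\ge0.9d|h_i|-2d\nu_i-2\sum_{\beta\ni i}\min(o_{i\beta},|h_i|).\tag{10}$$

**Lemma 4.1.** *Some step of the last round has $g=O(dW/\sqrt k)$.*

*Proof.* Let $t_\beta$ be the sum of all but the largest $|h_j|$ in bucket $\beta$. Applying expansion to the level sets of $|h|$ gives $\sum_\beta t_\beta\le\alpha d\|h\|_1$, as in [4]. In each bucket, $\sum_i\min(o_{i\beta},|h_i|)\le2t_\beta$. So summing (10) over the support of $h$ gives

$$|\mathrm{supp}\,h|\cdot g\ge\tfrac d2\|h\|_1-2dV.$$

Let $\Phi=\|\rho\|_1-\|\mu\|_1$. If $i$ has the largest $|h_i|$ in bucket $\beta$, then

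$$|\rho_\beta|-|\mu_\beta|\ge|h_i|-2\min(|\mu_\beta|,|h_i|)-t_\beta.$$

Summing over buckets gives the lower bound in

$$\tfrac d2\|h\|_1-2dV\le\Phi\le d\|h\|_1,\tag{11}$$

and the upper bound is the triangle inequality.

After $a$ steps of a round, $|\mathrm{supp}\,h|\le2k+a$. The next step therefore multiplies $\max(\Phi-4dV,0)$ by at most $1-\frac1{2(2k+a)}$. Over a round these factors multiply to at most $\sqrt{2/(c+1)}\le1/8$. By (11), a round that begins with error $h^0$ finishes its steps with $\|h\|_1\le\|h^0\|_1/4+12V$. Applying $H_k$ at most doubles the distance to the $k$-sparse vector $H_k(x)$, in either $\ell_1$ or $\ell_2$.

The last round thus begins with $\|h\|_1\le2^{1-T}\|H_k(x)\|_1+48V=O(\sqrt kW)$. By (11), its gains sum to $O(d\sqrt kW)$. It has at least $k$ steps, and the lemma follows. □

*Proof of Theorem 1.2.* Let $P$ consist of $\Gamma$, the support of $\widehat x$ at the start of the last round, and the picks of that round. Then $P\subseteq\Pi$ and $|P|\le s$. Write $N=N_P$, and restrict all vectors to $P$.

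Let $h^*$ be the error just before the step given by Lemma 4.1. By (10), coordinatewise,

$$0.9|h^*|\le g/d+2\nu+\tfrac2dN|h^*|.\tag{12}$$

Since $\|N\|\le d/10$, this gives $\|h^*\|_2=O(W)$.

We now control the later updates. After an update at $i$, the median of the signed residuals in the buckets of $i$ is zero. So at least $d/2$ of these buckets satisfy $|h_i|\le o_{i\beta}+|\mu_\beta|$, and at least $0.45d$ of those have $|\mu_\beta|\le\nu_i$. The new error therefore obeys

$$|h_i|\le\nu_i+\tfrac3d(N|h|)_i,\tag{13}$$

whose right side does not involve $h_i$. Define

$$\bar h=\sum_{m\ge0}(3N/d)^m(|h^*|+\nu).$$

Then $\|\bar h\|_2=O(W)$ and $\bar h=|h^*|+\nu+\frac3dN\bar h$. The inequality $|h|\le\bar h$ holds for $h^*$, and by (13) every later update preserves it. So $\|h\|_2=O(W)$ after the last step. The final thresholding at most doubles this, and adding $\|x_{-k}\|_2$ gives (1). □

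**Corollary 4.2.** *For every $0<\epsilon<1$ there is $C_\epsilon$ such that the following holds in the setting of Theorem 1.2, with $x\in\mathbb Z^n$ and $C=C_\epsilon$. If SSMP is run with a suitable sparsity parameter $k'=O(k/\epsilon^2)$, then with probability at least $1-e^{-\lambda}$,*

$$\|H_k(\widehat x)-x\|_2\le(1+\epsilon)\|x_{-k}\|_2+2^{-T}\|x\|_2.$$

*Proof.* Run the preceding analysis with $k'\ge2k$, and put $W'=\|x_{-k}\|_2+2^{-T}\|x\|_2$. The entries of $x_{-k'}$ and of $\nu$, and the number $g/d$, are all $O(W'/\sqrt{k'})$. By (12) and the equation for $\bar h$,

$$\bar h\le O(W'/\sqrt{k'})+\tfrac3dN(|h^*|+\bar h)$$

coordinatewise, and the last vector has norm $O(\eta W')$. Let $x'$ be the estimate before the final thresholding. On any $2k$ coordinates, $x'-x$ has norm $O((\sqrt{k/k'}+\eta)W')$. Choose $k'$ and $\eta$ to make this at most $\epsilon W'/2$.

Let $u$ agree with $x'$ on the top $k$ coordinates of $x$ and of $x'$, and with $x$ elsewhere. Then $\|u-x\|_2\le\epsilon W'/2$ and $\|u-H_k(x')\|_2\le\|u-H_k(x)\|_2$. Since $H_k(\widehat x)=H_k(x')$, the triangle inequality finishes the proof. □

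## 5. CONCLUSION

On a Count-Sketch matrix with $O(k\log n)$ rows, SSMP gives $\ell_2$ recovery with high probability for each polynomially bounded integer signal, in addition to its $\ell_1$ guarantee for all signals [1]. The reason is that greedy selection stays within a set of columns satisfying the $\ell_2$ RIP. This holds for every decoder in Definition 2.1.

Our proof uses fully independent hashing, exact greedy choices and a sketch of finite precision. We do not know whether these can be relaxed. We also leave open whether the final iterate has the coordinatewise error bound $O(\|x_{-k}\|_2/\sqrt k)$ of the Count-Sketch estimator.
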